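\documentclass{amsart}
\usepackage{amssymb, mathtools, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{bigthm}{Theorem}
\renewcommand{\thebigthm}{\Alph{bigthm}}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}

\title[A First Moment Proof for Random Chain Complexes]
{A First Moment Proof of Concentration for Uniform Random Chain Complexes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Catanzaro and Zabka considered bounded below chain complexes over $\Fq$ whose
boundary maps are drawn one after another, each uniformly subject to the
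boundary condition. They found the distribution of the Betti number $\beta_m$
and deduced from it that $\beta_m$ concentrates at an explicit integer $B_m$ as
$q\to\infty$. We prove this concentration using only the triangle inequality
and linearity of expectation, without computing any distribution. The argument
gives $\bE|\beta_m-B_m|<(m+1)/(q-1)$ for every prime power $q$ and all finite
dimensions of the chain groups. We also include a short, separate derivation of
their formula for the distribution.
\end{abstract}
\maketitle

\section{Introduction}

Since the work of Erd\H{o}s and R\'enyi on random graphs~\cite{ER}, a basic
question about a random space has been how much homology it typically has. The
question makes sense for a chain complex alone, with no space behind it.
Catanzaro and Zabka~\cite{CZ} proposed a model of this kind over a finite field
and determined its typical Betti numbers when the field is large. The purpose
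of this note is to give a simpler proof of their result.

Let $q$ be a prime power and let $n_0,n_1,\ldots$ be non-negative integers. The
chain complexes considered here are sequences of matrices
\[
  \cdots \xrightarrow{A_3} \Fq^{n_2} \xrightarrow{A_2} \Fq^{n_1}
  \xrightarrow{A_1} \Fq^{n_0} \xrightarrow{A_0} 0
\]
with $A_mA_{m+1}=0$ for all $m\geq 0$. The $m$-th \emph{Betti number} is
\[
  \beta_m=\dim(\ker A_m/\im A_{m+1})=\dim\ker A_m-\rank A_{m+1},
\]
indexed as in~\cite[Section 3]{CZ}.

\subsection*{Main Results}
In a \emph{uniform random chain complex}, the matrices $A_1,A_2,\ldots$ are
drawn in this order, and $A_{m+1}$ is uniform among the solutions of
$A_mA_{m+1}=0$ (see Definition~\ref{def:model} and Remark~\ref{rem:model}).
For $k,r\geq0$, put
\[
  P^m_k(r)=q^{-kn_{m+1}}\prod_{j=0}^{r-1}
  \frac{(q^{n_{m+1}}-q^j)(q^k-q^j)}{q^r-q^j},
\]
and put $P^m_k(r)=0$ for $r<0$. The first theorem is~\cite[Theorem A]{CZ}.

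\begin{bigthm}\label{thm:law}
For a uniform random chain complex and integers $m,b\geq0$,
\[
  \bP[\beta_m=b]=\sum_{i_1=0}^{n_1}\cdots\sum_{i_m=0}^{n_m}
  P^m_{i_m}(i_m-b)\prod_{j=0}^{m-1}P^j_{i_j}(n_{j+1}-i_{j+1}),
  \qquad\text{where } i_0=n_0.
\]
\end{bigthm}

Write $x_+=\max(x,0)$, and define
\begin{equation}\label{eq:B}
  K_0=n_0,\qquad K_{j+1}=(n_{j+1}-K_j)_+,\qquad B_j=(K_j-n_{j+1})_+ .
\end{equation}
Unwinding the recursion gives the expression used in~\cite{CZ},
\[
  B_m=(-n_{m+1}+(n_m-(n_{m-1}-(\cdots-(n_1-n_0)_+\cdots)_+)_+)_+)_+ .
\]
The second theorem is~\cite[Theorem B]{CZ}, strengthened by an error bound that
does not depend on the dimensions.

\begin{bigthm}\label{thm:conc}
For a uniform random chain complex and every $m\geq0$,
\[
  \bP[\beta_m\neq B_m]\;\leq\;\bE|\beta_m-B_m|\;<\;\frac{m+1}{q-1}.
\]
In particular, for fixed $m$, we have $\bP[\beta_m=B_m]\to1$ as $q\to\infty$.
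\end{bigthm}

The idea is that in \emph{every} chain complex, the nullities and Betti numbers
obey the recursion~\eqref{eq:B} up to one error term for each boundary map. The
recursion does not amplify errors, and in the random model each error has mean
less than $1/(q-1)$. The resulting bound has content even for a fixed field:
over $\mathbb{F}_2$, the mean distance from $\beta_m$ to $B_m$ is less than
$m+1$, however large the chain groups are.

\subsection*{Related Work}
The model, Theorem~\ref{thm:law} and the limit in Theorem~\ref{thm:conc} are
due to Catanzaro and Zabka, who state them for prime $q$. Theirs is the only
earlier proof we know; our comparisons and numbered references are to its arXiv
version. It counts independent tuples, subspaces and matrices of given rank,
obtains Theorem~\ref{thm:law} by induction, finds the limit of each factor
$P^m_k(r)$, and uses a second induction to locate the one summand that survives
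as $q\to\infty$. Our proof of Theorem~\ref{thm:conc} needs none of these
formulas or limits, and this is the main simplification. For
Theorem~\ref{thm:law} we keep their plan of conditioning on successive
nullities and only shorten it, by avoiding the count of subspaces and the
intermediate formula~\cite[Theorem 3.5]{CZ}.

The two facts about a single random matrix that we use are classical, and both
are proved below. The formula in Lemma~\ref{lem:count} goes back to
Landsberg~\cite{La}, and counting by full rank factorizations is a standard way
to obtain it; compare~\cite{MMO}. Lemma~\ref{lem:mean} uses the familiar device
of revealing one column at a time, as for example in~\cite{Ma}. Much finer
information on the rank distribution can be found in~\cite{FG}.

Other models of random chain complexes have also been studied. Ginzburg and
Pasechnik~\cite{GP} take a uniform square-zero operator on one ungraded space
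over $\Fq$, and show that its homology is as small as possible with probability
tending to $1$ as $q\to\infty$. Ababneh and Kahle~\cite{AK} work over
$\mathbb{R}$ and impose all the boundary conditions simultaneously.

\subsection*{Outline}
Section~\ref{sec:prelim} contains one lemma for each theorem.
Section~\ref{sec:model} defines the model and derives Theorem~\ref{thm:law}.
Section~\ref{sec:conc} proves Theorem~\ref{thm:conc} from the definition and
Lemma~\ref{lem:mean} alone.

\section{Preliminaries}\label{sec:prelim}

In this section $k,n\geq0$, and $M$ is a matrix whose $n$ columns are drawn
independently and uniformly from a fixed $k$-dimensional vector space over
$\Fq$. After choosing a basis of that space, we may regard $M$ as a uniform
$k\times n$ matrix.

\begin{lemma}\label{lem:count}
Let $r\geq0$ and $L(d)=\prod_{j=0}^{r-1}(q^d-q^j)$. Then
\[
  \bP[\rank M=r]=q^{-kn}\,\frac{L(k)L(n)}{L(r)}.
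\]
\end{lemma}

\begin{proof}
A space of dimension $d$ contains $L(d)$ linearly independent $r$-tuples, since
each vector must avoid the span of the preceding ones. So there are $L(k)L(n)$
pairs $(X,Y)$ of rank $r$ matrices of sizes $k\times r$ and $r\times n$. Each
product $XY$ has rank $r$. Conversely, a $k\times n$ matrix of rank $r$ is the
product of exactly $L(r)$ such pairs: the columns of $X$ form an arbitrary
ordered basis of its column space, and $Y$ is then determined. Hence
$L(k)L(n)/L(r)$ of the $q^{kn}$ matrices have rank $r$.
\end{proof}

\begin{lemma}\label{lem:mean}
We have $\bE[\min(k,n)-\rank M]<1/(q-1)$.
\end{lemma}

\begin{proof}
Let $s=\min(k,n)$. Call a column \emph{redundant} if it lies in the span of the
columns before it. The other columns are linearly independent, so $s-\rank M$
is at most the number of redundant columns among the first $s$. The span of
$i-1$ columns has at most $q^{i-1}$ elements, so column $i$ is redundant with
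probability at most $q^{i-1-k}$. As $s\leq k$,
\[
  \bE[s-\rank M]\leq\sum_{i=1}^{s}q^{i-1-k}<q^{-1}+q^{-2}+\cdots
  =\frac1{q-1}.\qedhere
\]
\end{proof}

\section{The Model and Its Betti Numbers}\label{sec:model}

\begin{definition}\label{def:model}
A \textbf{uniform random chain complex} with dimensions $n_0,n_1,\ldots$ starts
from the zero map $A_0:\Fq^{n_0}\to0$. Given $A_0,\ldots,A_j$, the
$n_j\times n_{j+1}$ matrix $A_{j+1}$ is drawn with independent uniform entries
in $\Fq$, conditioned on $A_jA_{j+1}=0$. Equivalently, its $n_{j+1}$ columns
are drawn independently and uniformly from $\ker A_j$.
\end{definition}

Write $k_j=\dim\ker A_j$, so that $k_0=n_0$. Conditionally on
$A_0,\ldots,A_j$, both lemmas apply to $M=A_{j+1}$, with $k=k_j$ and
$n=n_{j+1}$.

\begin{remark}\label{rem:model}
The definition in~\cite{CZ} leaves the order of conditioning implicit.
Definition~\ref{def:model} is the measure used in the computations
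there~\cite[Lemma 2.5 and Theorem 3.5]{CZ}. Conditioning on all the boundary
conditions at once gives a different measure, for which both theorems fail. For
example, if the dimensions are $1,1,1,0,0,\ldots$, that measure is uniform on
the $2q-1$ pairs of scalars with $A_1A_2=0$. It gives
$\bP[\beta_0=0]=(q-1)/(2q-1)\to1/2$, whereas $B_0=0$ and $P^0_1(1)=1-1/q$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
By rank--nullity, the event $\{k_1=i_1,\ldots,k_m=i_m,\ \beta_m=b\}$ occurs
exactly when
\[
  \rank A_{j+1}=n_{j+1}-i_{j+1}\quad(0\leq j<m)
  \qquad\text{and}\qquad \rank A_{m+1}=i_m-b.
\]
Lemma~\ref{lem:count} gives
$\bP[\rank A_{j+1}=r\mid A_0,\ldots,A_j]=P^j_{k_j}(r)$. Multiplying these
conditional probabilities shows that the probability of the event is the
summand in the theorem. Now sum over $i_1,\ldots,i_m$.
\end{proof}

\section{Proof of Theorem B}\label{sec:conc}

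The map $A_{j+1}$ sends $\Fq^{n_{j+1}}$ into $\ker A_j$, so its rank is at most
$\min(k_j,n_{j+1})$. Denote the shortfall by
\[
  d_j=\min(k_j,n_{j+1})-\rank A_{j+1}\;\geq\;0 .
\]

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
Since $k_{j+1}=n_{j+1}-\rank A_{j+1}$ and $\beta_j=k_j-\rank A_{j+1}$, we have
\begin{equation}\label{eq:rec}
  k_0=n_0,\qquad k_{j+1}=(n_{j+1}-k_j)_++d_j,\qquad
  \beta_j=(k_j-n_{j+1})_++d_j .
\end{equation}
Subtract~\eqref{eq:B} from~\eqref{eq:rec} and use $|x_+-y_+|\leq|x-y|$. This
shows that both $|k_{j+1}-K_{j+1}|$ and $|\beta_j-B_j|$ are at most
$|k_j-K_j|+d_j$. As $k_0=K_0$, it follows that
\begin{equation}\label{eq:main}
  |\beta_m-B_m|\leq|k_m-K_m|+d_m\leq d_0+d_1+\cdots+d_m .
\end{equation}
Lemma~\ref{lem:mean}, applied conditionally on $A_0,\ldots,A_j$, gives
$\bE[d_j]<1/(q-1)$ for each $j$. Therefore $\bE|\beta_m-B_m|<(m+1)/(q-1)$.
Finally, $|\beta_m-B_m|\geq1$ whenever $\beta_m\neq B_m$, so
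$\bP[\beta_m\neq B_m]\leq\bE|\beta_m-B_m|$.
\end{proof}

The same inequalities give quantitative forms
of~\cite[Corollaries 4.2--4.4]{CZ}.

\begin{corollary}
For a uniform random chain complex and $m\geq0$, the following hold.
\begin{enumerate}
\item[(a)] $\bP[\rank A_m\neq n_m-K_m]\leq m/(q-1)$.
\item[(b)] If $n_m\leq n_{m+1}$, then
  $\bP[\beta_m\neq0]\leq\bE[\beta_m]<1/(q-1)$.
\item[(c)] $\bigl|\bE[\beta_m^t]-B_m^t\bigr|\leq n_m^t(m+1)/(q-1)$ for every
  $t>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
The event in (a) is $\{k_m\neq K_m\}$, and $|k_m-K_m|\leq d_0+\cdots+d_{m-1}$
by~\eqref{eq:main}. In (b) we have $k_m\leq n_m\leq n_{m+1}$, so $\beta_m=d_m$
by~\eqref{eq:rec}. For (c), both $\beta_m$ and $B_m$ lie in $[0,n_m]$, so the
left side is at most $n_m^t\,\bP[\beta_m\neq B_m]$.
\end{proof}

\begin{remark}
The order $(m+1)/q$ in Theorem~\ref{thm:conc} cannot be improved in general.
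Fix an odd $m$, and take $n_0=\cdots=n_m=1$ and $n_{m+1}=0$. Then $B_m=0$ and
$\beta_m=k_m\in\{0,1\}$. With $a=1-1/q$, we have
$\bP[k_{j+1}=1]=1-a\,\bP[k_j=1]$ for $j<m$. Hence
\[
  \bP[\beta_m\neq B_m]=\frac{1-a^{m+1}}{1+a}\sim\frac{m+1}{2q}
  \qquad\text{as } q\to\infty .
\]
\end{remark}

\begin{thebibliography}{9}

\bibitem{AK}
A.~Ababneh and M.~Kahle,
\emph{Random chain complexes of real vector spaces},
arXiv:2602.10783 (2026).

\bibitem{CZ}
M.~J. Catanzaro and M.~J. Zabka,
\emph{A model for random chain complexes},
Abh. Math. Semin. Univ. Hambg. \textbf{91} (2021), no.~2, 335--344;
arXiv:1901.00964 (2019).

\bibitem{ER}
P.~Erd\H{o}s and A.~R\'enyi,
\emph{On random graphs I},
Publ. Math. Debrecen \textbf{6} (1959), 290--297.

\bibitem{FG}
J.~Fulman and L.~Goldstein,
\emph{Stein's method and the rank distribution of random matrices over finite
fields},
Ann. Probab. \textbf{43} (2015), no.~3, 1274--1314.

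\bibitem{GP}
V.~L. Ginzburg and D.~V. Pasechnik,
\emph{Random chain complexes},
Arnold Math. J. \textbf{3} (2017), no.~2, 197--204.

\bibitem{La}
G.~Landsberg,
\emph{Ueber eine Anzahlbestimmung und eine damit zusammenh\"angende Reihe},
J. Reine Angew. Math. \textbf{111} (1893), 87--88.

\bibitem{Ma}
K.~Maples,
\emph{Singularity of random matrices over finite fields},
arXiv:1012.2372 (2010).

\bibitem{MMO}
T.~Migler, K.~E. Morrison and M.~Ogle,
\emph{How much does a matrix of rank $k$ weigh?},
Math. Mag. \textbf{79} (2006), 262--271.

\end{thebibliography}

\end{document}
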